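\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algo}[theorem]{Algorithm}
\setlist[enumerate]{label=(\roman*),itemsep=2pt}
\newcommand{\R}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\minimize}{minimize}

\title{How much nonmonotonicity do spectral stepsizes need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral (Barzilai--Borwein) stepsizes are customarily paired with a nonmonotone line search, yet the known complexity bounds for this pair are no better than those for monotone gradient descent. We prove that nonmonotonicity can make an exponential difference, and we determine how much of it is required. Consider a nonconvex function with $\ell$-Lipschitz gradient plus a quadratic penalty of weight $L\gg\ell$ on the distance from an unknown affine subspace. Let $p$ be the weight in the averaged merit function and $\beta$ the safeguard in backtracking by interpolation. If $p\le c_0\beta^2$, with $c_0$ an absolute constant, then from a generic feasible start the spectral method finds an $\varepsilon$-stationary point in $O(\ell\Delta/\varepsilon^2+\log(L/\ell))$ iterations, in any dimension, where $\Delta$ is the initial gap. If $p\ge16\beta^2$, and in particular for the monotone line search, it needs $\Omega(L/\ell)$ iterations on an open family of two-dimensional quadratic instances. We also treat backtracking by halving and, asymptotically, proximal steps with polyhedral regularizers.

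\medskip\noindent\textbf{Keywords}\quad Spectral stepsize $\cdot$ Nonmonotone line search $\cdot$ Iteration complexity $\cdot$ Nonconvex optimization $\cdot$ Proximal gradient methods.

\medskip\noindent\textbf{AMS MSC}\quad 65K05 $\cdot$ 90C26 $\cdot$ 90C60.
\end{abstract}

\section{Introduction}

This paper is about the speed of spectral gradient methods for problems
\begin{equation}\label{eq:P}\tag{P}
\minimize_{x\in\XX}\ \varphi(x)\coloneqq f(x)+g(x),
\qquad\text{where}\quad f=h+\tfrac L2\dist^2(\cdot,V).
\end{equation}
Here $\XX$ is a Euclidean space, $V$ is an affine subspace, and $h$ is a possibly nonconvex function with $\ell$-Lipschitz gradient. The term $g$ is proper, closed and convex; it is zero in our nonasymptotic results. The ratio $\kappa\coloneqq L/\ell$ is large. Such an $f$ arises from a quadratic penalty, or from least squares with one dominant singular value. The method sees only values and gradients of $f$, not its decomposition.

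De Marchi \cite{DM} analyzed a proximal gradient scheme that accepts a step by comparison with the averaged merit
\[
\Phi_{k+1}=(1-p)\Phi_k+p\,\varphi(x^{k+1}),\qquad p\in(0,1].
\]
The choice $p=1$ is monotone, and smaller $p$ allows more nonmonotonicity. His experiments favor spectral trial stepsizes together with $p<1$, in agreement with experience going back to Raydan \cite{Raydan}. The theory points the other way. For $g=0$ the bound in \cite[Cor.~4.11]{DM} amounts to $O(L\Delta/(p\varepsilon^2))$ iterations, with $\Delta\coloneqq f(x^0)-\inf f$. It gives no credit to spectral stepsizes, and it deteriorates as nonmonotonicity increases.

\subsection{Related Work}

Nonmonotone line searches based on a maximum and on an average of past values are due to Grippo, Lampariello and Lucidi \cite{GLL} and to Zhang and Hager \cite{ZH}, respectively. Their convergence theory for composite problems \cite{KM,DM,KL} and their complexity theory \cite{GS} aim to recover the guarantees of monotone methods. The safeguards without line search in \cite{OT,ZMY} likewise secure the convergence of modified spectral steps.

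Barzilai and Borwein \cite{BB} proved that their stepsize, used without a line search, generically gives R-superlinear convergence on two-dimensional convex quadratics; see also Dai \cite{Dai}. Their proof rests on an unstable linear recurrence for the logarithm of the ratio of the two gradient components, and we use a perturbed form of it. On general convex quadratics the worst-case asymptotic rate is that of steepest descent \cite{LS,YY}, and superlinear convergence fails on open sets from dimension four on \cite{LJH}. General objectives require a safeguard, as in \cite{Raydan,BMR}. Fletcher \cite{Fletcher} observed numerically that even a nonmonotone line search can spoil the performance of the spectral stepsize.

Separated curvature scales can also be exploited by stepsize schedules designed for the purpose, as Oymak \cite{Oymak} and Kelner et al.\ \cite{Kelner} have shown. The latter authors obtain polylogarithmic dependence on the condition number for sums of noninteracting strongly convex functions, given bounds on their curvatures, and show that exact line search does not achieve this. They allow several wide scales. We allow only one stiff scale, but need neither convexity nor separability, and we study a general-purpose method.

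\subsection{Contribution}

We show that, on \eqref{eq:P}, the safeguarded spectral method changes behavior at $p\asymp\beta^2$, where $\beta$ is the smallest stepsize reduction factor allowed in backtracking by interpolation.

\begin{itemize}
\item For $p\le c_0\beta^2$ and large $L$, the method needs $O(\ell\Delta/\varepsilon^2+\log\kappa)$ iterations, unless its stepsizes are locked near $2/L$ (Theorem~\ref{thm:main}). Locking does not occur from generic feasible starts (Theorem~\ref{thm:generic}). Thus $L$ enters only through an additive logarithm. The term $\ell\Delta/\varepsilon^2$ is already unavoidable without the penalty \cite{CDHS}.
\item For $p\ge16\beta^2$ the same method needs $\Omega(\kappa)$ iterations on an open family of instances which it generically solves in $O(\log\kappa)$ iterations for small $p$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:gap}). The threshold is therefore sharp up to an absolute factor.
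\item With backtracking by halving, the upper bound holds with $\ell\kappa^{1/3}$ in place of $\ell$. For polyhedral $g$, the speedup carries over to the asymptotic rate of the proximal method (Corollary~\ref{cor:prox}).
\end{itemize}
To our knowledge, this is the first dimension-free nonconvex complexity bound in which the classical spectral method with line search improves on gradient descent, and the first proof that such an improvement can depend on nonmonotonicity.

The proof treats the gap $\Phi_k-f(x^k)$ as a reserve. Long steps add to it, and averaging removes a fraction $p$ of it per iteration. We show that at least once in every 25 iterations the method takes a step that adds a fraction of order $\beta^2$ to the reserve. For $p\ll\beta^2$ the reserve then grows geometrically, until it supports steps of length about $1/\ell$.

\subsection*{Outline}
Sections~\ref{sec:prelim} and~\ref{sec:methods} fix the notation and the algorithm. Section~\ref{sec:analysis} proves the upper bounds and Section~\ref{sec:example} the lower bound. Section~\ref{sec:conclusions} lists what remains open.

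\section{Preliminaries}\label{sec:prelim}

We write $\prox_{\gamma g}(x)$ for the minimizer of $g+\frac1{2\gamma}\|\cdot-x\|^2$. Let $P$ be the orthogonal projector onto the normal space of $V$, and $Q\coloneqq I-P$. For all $x,s\in\XX$, the function $f$ in \eqref{eq:P} satisfies
\begin{align}
\|\nabla f(x+s)-\nabla f(x)-LPs\|&\le\ell\|s\|,\label{eq:grad}\\
\bigl|f(x+s)-f(x)-\ip{\nabla f(x)}s-\tfrac L2\|Ps\|^2\bigr|&\le\tfrac\ell2\|s\|^2.\label{eq:val}
\end{align}

The recurrence of \cite{BB} is $\xi_{k+1}=\xi_k-2\xi_{k-1}$. We measure its solutions in the norm
\[
\|(u,v)\|_*\coloneqq(2u^2-uv+v^2)^{1/2}
\]
on $\R^2$, which lies between $\frac12\max\{|u|,|v|\}$ and $2\max\{|u|,|v|\}$. Expanding gives $\|(v,v-2u)\|_*=\sqrt2\,\|(u,v)\|_*$. Hence, for all real $u,v,w$,
\begin{equation}\label{eq:norm}
\sqrt2\,\|(u,v)\|_*\le\|(v,w)\|_*+|w-v+2u|.
\end{equation}

\section{Methods}\label{sec:methods}

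We study the following instance of \cite[Alg.~3.1]{DM}.

\begin{algo}[Spectral proximal gradient method]\label{alg}
Choose $x^0\in\dom g$, $\alpha\in[\frac12,1)$, $p\in(0,1]$ and $0<\gamma_{\min}\le\gamma_{\max}$. Put $\nu\coloneqq(1-\alpha)/2$, $\Phi_0\coloneqq\varphi(x^0)$ and $\hat\gamma_0\coloneqq\gamma_{\max}$. For $k=0,1,\dots$:
\begin{enumerate}[label=\arabic*.]
\item Set $\gamma\gets\hat\gamma_k$.
\item Compute $s\gets\prox_{\gamma g}(x^k-\gamma\nabla f(x^k))-x^k$. Stop if $s=0$.
\item If $\varphi(x^k+s)>\Phi_k-\nu\|s\|^2/\gamma$, reduce $\gamma$ and return to step 2.
\item Set $\gamma_k\gets\gamma$, $x^{k+1}\gets x^k+s$ and $\Phi_{k+1}\gets(1-p)\Phi_k+p\,\varphi(x^{k+1})$.
\item Let $\hat\gamma_{k+1}$ be the projection of $\|s\|^2/\ip s{\nabla f(x^{k+1})-\nabla f(x^k)}$ onto $[\gamma_{\min},\gamma_{\max}]$. If the denominator is not positive, take $\hat\gamma_{k+1}=\gamma_{\max}$, as in \cite{BMR}.
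\end{enumerate}
\end{algo}

The reduction in step 3 follows one of two standard rules.
\begin{itemize}
\item[(I)] \emph{Safeguarded interpolation}, with a parameter $\beta\in(0,\frac14]$. Compute
\[
\gamma^{\rm q}\coloneqq\frac{\|s\|^2}{2\,[f(x^k+s)-f(x^k)-\ip{\nabla f(x^k)}s]}.
\]
Replace $\gamma$ by $\gamma^{\rm q}$ if $\gamma^{\rm q}\ge\beta\gamma$, and by $\gamma/2$ otherwise. Rules of this kind, with $\beta=0.1$, are used in \cite{Raydan,BMR}.
\item[(H)] \emph{Halving}, as in the experiments of \cite{DM}. Replace $\gamma$ by $\gamma/2$. For uniform notation we then put $\beta\coloneqq\frac14$.
\end{itemize}

The merits are nonincreasing and $\varphi(x^k)\le\Phi_k$. Convexity of $g$ gives $g(x^k+s)+\ip{\nabla f(x^k)}s+\|s\|^2/\gamma\le g(x^k)$, so a rejection implies
\begin{equation}\label{eq:gq}
\frac1{L+\ell}\le\gamma^{\rm q}<\frac\gamma{1+\alpha}.
\end{equation}
Every reduction factor therefore lies in $[\beta,\frac23]$. An iteration takes one gradient evaluation and $O(\log(2+(L+\ell)\gamma_{\max}))$ trials.

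We call step $k$ \emph{spectral} if $\hat\gamma_k$ is accepted. Otherwise it is \emph{interpolated} or \emph{halved}, according to the last reduction made.

\subsection{Termination Criteria}
For $g=0$ we count iterations until $\|\nabla f(x^k)\|\le\varepsilon$. The stopping test of \cite{DM} reduces to this one, applied also at trial points, so it can only stop earlier. Algorithm~\ref{alg} itself stops only at stationary points, and all statements concern iterations carried out before that happens.

\section{Convergence Analysis}\label{sec:analysis}

Our standing assumptions are the following. The absolute constant $c_0\in(0,1)$ is determined by the proofs of Lemmas~\ref{lem:calm} and~\ref{lem:growth}.
\begin{enumerate}[label=(A\arabic*)]
\item $f$ is as in \eqref{eq:P}, $\inf f>-\infty$, and $g=0$.
\item $\gamma_{\min}\le1/(2L)$ and $\gamma_{\max}\ge1/\ell$.
\item $p\le c_0\beta^2$.
\end{enumerate}
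Assumption (A2) only asks that the stepsize range contain both scales. Define
\[
\lambda\coloneqq\ell\ \text{ under (I)},\qquad
\lambda\coloneqq\ell^{2/3}L^{1/3}\ \text{ under (H)},\qquad
\eta\coloneqq\lambda/L,\qquad\eta_0\coloneqq\ell/L.
\]
Thus $\eta_0=\eta$ under (I) and $\eta_0=\eta^{3/2}$ under (H).

In the lemmas of this section we divide $f$ by $L$ and multiply all stepsizes by $L$. This leaves the iterates unchanged and makes $L=1$. The lemmas assume (A1)--(A3) and that
\begin{equation}\label{eq:small}
\eta\ \text{ and }\ \max_j\eta^2\gamma_j\ \text{ are small enough in terms of }\alpha,\beta,p,
\end{equation}
where $j$ ranges over all steps up to those under consideration. The symbols $O(\cdot)$, $\lesssim$ and $\gtrsim$ hide \emph{absolute} constants in their proofs. About the initialization we use only $\Phi_0\ge f(x^0)$ and $\hat\gamma_0\ge\frac23$.

We split the gradient into its stiff and soft parts:
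\[
G_k\coloneqq\|\nabla f(x^k)\|,\quad
y_k\coloneqq\|P\nabla f(x^k)\|,\quad
z_k\coloneqq\|Q\nabla f(x^k)\|,\quad
t_k\coloneqq\frac{y_k}{z_k},\quad
\rho_k\coloneqq\frac{y_k^2}{G_k^2}.
\]
The slack $S_k$, the \emph{reserve} $E_k$ and its relative size $T_k$ are
\[
S_k\coloneqq\Phi_k-f(x^k),\qquad E_k\coloneqq2S_k+y_k^2,\qquad T_k\coloneqq\sqrt{E_k}/z_k.
\]
If $z_k=0$, then $t_k=T_k=\infty$. The first lemma describes a single step.

\begin{lemma}[Stepsizes]\label{lem:step}
The following hold for every $k$.
\begin{enumerate}
\item $\bigl|y_{k+1}-|\gamma_k-1|y_k\bigr|\le\eta_0\gamma_kG_k$ and $|z_{k+1}-z_k|\le\eta_0\gamma_kG_k$.
\item $|1/\hat\gamma_{k+1}-\rho_k|\le\eta$, and $|1/\gamma^{\rm q}-\rho_k|\le\eta$ for each $\gamma^{\rm q}$ computed in iteration $k$.
\item Every trial stepsize $\gamma\le\frac75$ is accepted, and $\gamma_k\ge\frac23$. Under \textup{(I)}, a halved step has $\gamma_k\ge\frac32$.
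\item Let $\eta\gamma_k\le\beta/2$. Then $\gamma_ky_k\ge\frac12\sqrt{E_k}$ if step $k$ is halved, and $\gamma_ky_k\ge\beta\sqrt{E_k}$ if it is interpolated.
\end{enumerate}
\end{lemma}

\begin{proof}
Items (i) and (ii) follow from \eqref{eq:grad} and \eqref{eq:val} with $s=-\gamma\nabla f(x^k)$. The projection in step 5 preserves (ii), because $1/\gamma_{\max}\le\eta$ and $1/\gamma_{\min}\ge2$.

By \eqref{eq:val} and $\alpha\ge\frac12$, a rejected stepsize $\gamma$ satisfies
\begin{equation}\label{eq:reject}
\gamma^2(y_k^2+\eta G_k^2)>2S_k+\tfrac32\gamma G_k^2.
\end{equation}
Hence $\gamma>\frac3{2(1+\eta)}>\frac75$. Together with (ii), this gives $\gamma_k\ge\frac23$. Under (I), halving occurs only when $\gamma>4\gamma^{\rm q}$, and then $\gamma/2>2/(1+\eta)\ge\frac32$. This proves (iii).

In (iv), the last rejected stepsize has $\eta\gamma\le\frac12$. Then \eqref{eq:reject} gives $\gamma^2y_k^2>2S_k+\gamma G_k^2\ge E_k$. Finally, $\gamma_k=\gamma/2$ or $\gamma_k\ge\beta\gamma$, respectively.
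\end{proof}

The term $y_k^2$ in $E_k$ makes the reserve almost insensitive to oscillations in the stiff directions, as item (ii) below shows.

\begin{lemma}[Reserve]\label{lem:reserve}
The following hold for every $k$.
\begin{enumerate}
\item $E_{k+1}\ge\nu\gamma_kG_k^2$ and $\sum_{j>k}E_j\le\frac2{p\nu}(\Phi_k-\inf f)$.
\item If $\eta\gamma_k\le\frac1{40}$, then
\[
(1-2p)E_k+\tfrac12\gamma_kz_k^2\le E_{k+1}\le E_k+3\gamma_kz_k^2+p\,y_{k+1}^2.
\]
\item If $k\ge1/p$, then $T_k^2\ge1/(12p)$, and hence $(\beta T_k)^2\ge1/(12c_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\gamma=\gamma_k$ and $D_k\coloneqq\Phi_k-f(x^{k+1})$. Then
\[
D_k\ge\nu\gamma G_k^2,\qquad S_{k+1}=(1-p)D_k,\qquad\Phi_k-\Phi_{k+1}=pD_k.
\]

(i) The first claim follows from $p\le\frac12$. For the second, sum $E_j\le2D_{j-1}+\frac3{2\nu}D_j$ and use $\nu\le\frac14$.

(ii) Put $\tilde E\coloneqq2D_k+y_{k+1}^2$, so that $E_{k+1}=(1-p)\tilde E+p\,y_{k+1}^2$. By \eqref{eq:val} and Lemma~\ref{lem:step}(i),
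\[
|2D_k-2S_k-2\gamma G_k^2+\gamma^2y_k^2|\le\eta\gamma^2G_k^2,\qquad
|y_{k+1}^2-(\gamma-1)^2y_k^2|\le3\eta\gamma^2G_k^2.
\]
Adding gives $|\tilde E-E_k-2\gamma z_k^2|\le4\eta\gamma^2G_k^2$. Since $D_k\ge0$, the first estimate also gives
\[
\gamma^2y_k^2\le2S_k+3\gamma G_k^2\le2S_k+\tfrac12\gamma^2y_k^2+\tfrac92y_k^2+3\gamma z_k^2.
\]
With $\gamma\ge\frac23$ we obtain $\gamma^2G_k^2\le9E_k+10\gamma^2z_k^2$. For $36\eta\le p$ it follows that $|\tilde E-E_k-2\gamma z_k^2|\le pE_k+\gamma z_k^2$, which implies both inequalities.

(iii) Let $\tau\coloneqq1/(12p)$. We have
\[
E_{k+1}\ge\bigl(\min\{T_k^2,\tau\}+\tfrac16\bigr)z_k^2.
\]
This follows from (ii) if $\eta\gamma\le\frac1{40}$, and otherwise from (i), which gives $E_{k+1}\ge\nu z_k^2/(40\eta)$. By (i) and Lemma~\ref{lem:step}(i),
\[
1/T_{k+1}\le z_k/\sqrt{E_{k+1}}+\eta\sqrt{\gamma/\nu}.
\]
In view of \eqref{eq:small}, we conclude that $T_{k+1}^2\ge\min\{T_k^2,\tau\}+\frac1{12}$. Induction gives $T_k^2\ge\min\{k/12,\tau\}$.
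\end{proof}

The spectral iteration has a slow equilibrium, with $t_k\approx1$ and $\gamma_k\approx2$, at which it zigzags like steepest descent. To measure the distance from it, set
\[
\xi_k\coloneqq\log t_k,\qquad A_k\coloneqq\|(\xi_{k-1},\xi_k)\|_*,\qquad\Lambda_k\coloneqq\min\{\beta T_k,1/\eta\},
\]
with $A_k=\infty$ if either entry is infinite. We call the index $k$ \emph{calm} if $A_k<\frac1{16}\log\Lambda_k$. After the first $1/p$ iterations, neither the line search nor the nonlinearity of $h$ can return the method to a calm state.

\begin{lemma}[No return]\label{lem:calm}
There is an absolute constant $K$ with the following property. If $m\ge1/p$ and $|\gamma_m-2|\ge K\eta$, then no index $k\ge m+K\log(1/\eta)$ is calm.
\end{lemma}

\begin{proof}
Let $k\ge1/p$ and suppose that $k+1$ is calm. We show that $k$ is calm. By Lemma~\ref{lem:reserve}(iii), we may take $\Lambda_k$ and $\Lambda_{k+1}$ larger than any given absolute constant.

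Put $R\coloneqq e^{2A_{k+1}}$. Then $t_k,t_{k+1}\in[1/R,R]$, $R\le\Lambda_{k+1}^{1/8}$ and $\eta R^4\le\sqrt\eta$. Also $G_k\le2R\min\{y_k,z_k\}$. Lemma~\ref{lem:step}(i) gives
\[
(\gamma_k-1)y_k\le Rz_{k+1}+\eta\gamma_kG_k\le(R^2+4R^2\eta\gamma_k)y_k,
\]
so $\gamma_k\le3R^2$. A second application yields
\begin{equation}\label{eq:calmstep}
z_{k+1}=z_k\bigl(1+O(\eta R^3)\bigr),\qquad
|\gamma_k-1|=\frac{t_{k+1}}{t_k}\bigl(1+O(\eta R^4)\bigr).
\end{equation}
By Lemma~\ref{lem:reserve}(ii), $T_{k+1}^2\le2T_k^2+O(R^2)$. Since $R^2\le T_{k+1}^{1/4}$, this gives $T_k\ge T_{k+1}/2$ and $\Lambda_k\ge\Lambda_{k+1}/2$. Consequently $\gamma_kt_k\le3R^3<\beta T_k$, and step $k$ is spectral by Lemma~\ref{lem:step}(iv).

Thus $|1/\gamma_k-\rho_{k-1}|\le\eta$. In particular $\gamma_k\ge1-\eta$, so \eqref{eq:calmstep} forces $\gamma_k-1\ge1/(2R^2)$. Both $1/\gamma_k$ and $1-1/\gamma_k$ are then $\gtrsim R^{-2}$, whence
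\[
t_{k-1}^{-2}=\frac{1-\rho_{k-1}}{\rho_{k-1}}=(\gamma_k-1)\bigl(1+O(\eta R^2)\bigr).
\]
With \eqref{eq:calmstep} this reads $\xi_{k+1}-\xi_k+2\xi_{k-1}=O(\eta R^4)$. By \eqref{eq:norm},
\begin{equation}\label{eq:back}
A_k\le A_{k+1}/\sqrt2+O(\eta R^4).
\end{equation}
The right-hand side is at most $\frac1{16\sqrt2}\log(2\Lambda_k)+O(\sqrt\eta)<\frac1{16}\log\Lambda_k$. So $k$ is calm.

Moreover $R^4=e^{8A_{k+1}}\le1+8A_{k+1}\eta^{-1/2}$, so \eqref{eq:back} implies $A_k\le\frac34A_{k+1}+O(\eta)$. Now suppose that some $k\ge m+K\log(1/\eta)$ is calm, with $K\ge8$. Then all indices from $m$ to $k$ are calm, and
\[
A_{m+1}\le(3/4)^{k-m-1}\log(1/\eta)+O(\eta)=O(\eta).
\]
Since $\gamma_m>1$, \eqref{eq:calmstep} gives $\gamma_m=2+O(\eta)$, with a constant independent of $K$. This is impossible for large $K$.
\end{proof}

The next lemma is the core of the analysis. Away from the equilibrium, a small reserve must grow.

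\begin{lemma}[Growth]\label{lem:growth}
There is $\theta\in(0,\frac1{40}]$, depending only on $\beta$, with the following property. Let $k\ge1/p$ be an index that is not calm, let $\varepsilon>0$, and suppose that
\begin{equation}\label{eq:window}
G_j\ge\varepsilon\quad\text{and}\quad E_j\le\nu\theta\varepsilon^2/\eta\qquad\text{for }k-1\le j\le k+25.
\end{equation}
Then $E_{k+25}\ge(1+p)E_k$.
\end{lemma}

\begin{proof}
Put $T\coloneqq T_k$ and $B\coloneqq\beta T$. We choose, in this order, a small absolute constant $\sigma\le\frac12$, the constant $c_0$, and a small $\theta\le\beta/2$; we may then assume $\eta\le\theta$. Hidden constants depend on none of these choices. By Lemma~\ref{lem:reserve}(iii), $B$ is as large as we wish.

\emph{Step 1: the soft part is nearly constant.}
Lemma~\ref{lem:reserve}(i) and \eqref{eq:window} give
\begin{equation}\label{eq:err}
\eta\gamma_jG_j\le\theta\varepsilon\quad\text{and}\quad\eta\gamma_j\le\theta\qquad(k-1\le j\le k+24).
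\end{equation}
Suppose that $z_k<\varepsilon/10$. For $k\le j\le k+3$ we then have $z_j\le\varepsilon/9$, $y_j\ge0.99\,\varepsilon$ and $\rho_j\ge80/81$. By Lemma~\ref{lem:step}, step $j+1$ is spectral, with $|\gamma_{j+1}-1|\le2(z_j^2/G_j^2+\eta)$. Hence $y_{k+2}\le y_{k+1}$ and
\[
y_{k+3}\le2z_{k+1}^2/G_{k+1}+2\eta G_{k+1}+\theta\varepsilon\le\tfrac2{81}\varepsilon+4\theta\varepsilon,
\]
a contradiction. So $z_k\ge\varepsilon/10$, and for all $j$ in \eqref{eq:window},
\begin{equation}\label{eq:const}
z_j=z_k(1+O(\theta)),\qquad\eta t_j^2\lesssim\theta,\qquad\eta T^2\lesssim\theta.
\end{equation}

\emph{Step 2: one long step suffices.}
If $\gamma_j>\sigma B^2$ for some $j\in[k,k+24]$, then Lemma~\ref{lem:reserve}(ii) and $z_j\ge z_k/2$ give
\[
E_{k+25}\ge(1-2p)^{25}(1+\sigma\beta^2/8)E_k\ge(1+p)E_k,
\]
provided that $c_0$ is small relative to $\sigma$. From now on, assume for a contradiction that
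\begin{equation}\label{eq:short}
\gamma_j\le\sigma B^2\qquad(k\le j\le k+24).
\end{equation}
Lemma~\ref{lem:reserve}(ii) and $y_j^2\le E_j$ then give $E_k\lesssim E_j\lesssim E_k$ and $t_j\lesssim T$ for $k\le j\le k+25$. For steps $j\in[k,k+24]$, Lemma~\ref{lem:step} and \eqref{eq:err} yield
\begin{gather}
t_{j+1}\lesssim|\gamma_j-1|t_j+\eta_0\gamma_j(1+t_j),\qquad|\gamma_j-1|t_j\lesssim t_{j+1}+\theta,\label{eq:t}\\
\gamma_jt_j\gtrsim T\ \text{ if step $j$ is halved},\qquad\gamma_jt_j\gtrsim B\ \text{ if it is interpolated},\label{eq:reduced}\\
t_{j-1}^2\ge\rho_{j-1}\ge\frac1{2\gamma_j}\ge\frac1{2\sigma B^2}\ \text{ if step $j$ is spectral}.\label{eq:spectral}
\end{gather}

For any fixed hidden constants and small enough $\sigma$, the following two patterns are impossible. We invoke this only finitely many times.
\begin{enumerate}[label=(\alph*)]
\item $t_j\lesssim1/B$ and $t_{j+1}\lesssim1/B$, where $k\le j\le k+23$. Indeed, \eqref{eq:spectral} shows that step $j+1$ is not spectral, whereas $\gamma_{j+1}t_{j+1}\lesssim\sigma B$ rules out both cases of \eqref{eq:reduced}.
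\item $t_j\ge1$ and $t_{j+1}\lesssim1/B$, where $k\le j\le k+22$. Indeed, $\rho_j\ge\frac12$ gives $\gamma_{j+1}\le\hat\gamma_{j+1}\le3$. Then $t_{j+2}\lesssim1/B$ by \eqref{eq:t} and \eqref{eq:const}, which is pattern (a).
\end{enumerate}

\emph{Step 3: no step $j\in[k,k+22]$ is interpolated.}
For such a step, Lemma~\ref{lem:step}(ii) gives $\rho_j\ge1/(2\gamma_j)$. Thus $1/t_j\lesssim\sqrt\sigma B$ and
\[
B\lesssim\gamma_jt_j\le2t_j/\rho_j=2(t_j+1/t_j).
\]
For small $\sigma$ this forces $t_j\gtrsim B$. Then $|\gamma_j-1|\lesssim t_j^{-2}+\eta$, and \eqref{eq:t} gives $t_{j+1}\lesssim1/t_j+\eta T\lesssim1/B$. This is pattern (b).

\emph{Step 4: no step $j\in[k,k+16]$ is halved.}
Call $i$ a \emph{peak} if $t_i\gtrsim T$. For a halved step $j$, \eqref{eq:t} and \eqref{eq:reduced} give $T\lesssim t_j+t_{j+1}+\theta$. So $j$ or $j+1$ is a peak.

Consider any peak $i\in[k,k+21]$. We have $\hat\gamma_{i+1}=1+O(T^{-2})$, and this stepsize is accepted. Hence
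\begin{equation}\label{eq:peak}
t_{i+2}\lesssim t_{i+1}/T^2+\eta_0\lesssim1/T,\qquad\text{and so}\qquad t_{i+1}<1
\end{equation}
by (b). Next, $\frac12t_{i+1}^2\le\rho_{i+1}\le1/\hat\gamma_{i+2}+\eta\le2/\gamma_{i+2}$. Using \eqref{eq:t}, \eqref{eq:peak} and $\gamma_{i+2}\le T^2$, we get
\begin{equation}\label{eq:peak2}
t_{i+3}\lesssim\gamma_{i+2}(t_{i+1}/T^2+\eta_0)\lesssim1/T+\eta_0\gamma_{i+2}.
\end{equation}

Now let $j\le k+16$ be halved, and take a peak $i\in\{j,j+1\}$. Under (H) we have $\eta_0\gamma_{i+2}\le\eta^{3/2}T^2\lesssim1/T$ by \eqref{eq:const}. So $t_{i+2}$ and $t_{i+3}$ form pattern (a), a contradiction.

Under (I), \eqref{eq:peak2} and \eqref{eq:err} give $t_{i+3}\le1$. Step $i+3$ is not spectral, by \eqref{eq:spectral} and \eqref{eq:peak}, and not interpolated, by Step 3. It is therefore halved, and $i+4$ is a peak. Step $i+4$ is halved or spectral, and in both cases $\gamma_{i+4}\ge\frac32$. In the first case this is Lemma~\ref{lem:step}(iii); in the second it follows from $\rho_{i+3}\le\frac12$. Then $t_{i+5}\gtrsim T$ by \eqref{eq:t}. This contradicts \eqref{eq:peak} at the peak $i+4$.

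\emph{Step 5: the index $k$ is calm.}
We now know that steps $k,\dots,k+16$ are spectral. By \eqref{eq:spectral}, \eqref{eq:err} and \eqref{eq:const},
\begin{equation}\label{eq:rho}
t_j\ge1/B,\qquad\rho_j\gtrsim\eta/\theta,\qquad1-\rho_j\gtrsim\eta/\theta\qquad(k-1\le j\le k+15).
\end{equation}
Let $k\le j\le k+14$. Lemma~\ref{lem:step}(ii) gives $\gamma_j-1=t_{j-1}^{-2}(1+O(\theta))\gtrsim\eta/\theta$. We claim that
\[
\eta\gamma_jG_j\lesssim\theta\bigl((\gamma_j-1)y_j+y_{j+1}\bigr).
\]
By \eqref{eq:rho} and $\eta\le\theta$, we have $\eta G_i=\eta y_i/\sqrt{\rho_i}\lesssim\theta y_i$ for $i=j,j+1$. This proves the claim if $\gamma_j\ge2$. If $\gamma_j<2$, use $\eta y_j\lesssim\theta(\gamma_j-1)y_j$ and $\eta z_j\lesssim\eta G_{j+1}\lesssim\theta y_{j+1}$.

Lemma~\ref{lem:step}(i) now gives $y_{j+1}=(\gamma_j-1)y_j(1+O(\theta))$, that is,
\[
\xi_{j+1}=\xi_j-2\xi_{j-1}+O(\theta)\qquad(k\le j\le k+14).
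\]
Two consecutive instances give $4\xi_j=-\xi_{j+2}-\xi_{j+3}+O(\theta)$ for $k\le j\le k+12$. With \eqref{eq:rho} this implies $|\xi_j|\le\log B$ for these $j$, so $A_{k+12}\le2\log B$. Applying \eqref{eq:norm} twelve times,
\[
A_k\le\tfrac1{32}\log B+O(\theta)<\tfrac1{16}\log B.
\]
Since $\Lambda_k=B$ by \eqref{eq:const}, the index $k$ is calm. This contradiction refutes \eqref{eq:short}.
\end{proof}

We return to the original scaling. From here on, $C$ denotes sufficiently large constants that depend only on $\alpha$, $\beta$ and $p$.

\begin{theorem}\label{thm:main}
Suppose that \textup{(A1)--(A3)} hold. Let $k\ge m\ge1/p$ and $n\ge C\log\kappa$ be integers, and put $\bar\gamma\coloneqq\max_{j\le k+n}\gamma_j\le\gamma_{\max}$. If $L\ge C\lambda\max\{1,\lambda\bar\gamma\}$ and
\begin{equation}\label{eq:unlocked}
|L\gamma_m-2|\ge C\lambda/L,
\end{equation}
then
\[
\min_{k\le j\le k+n}\|\nabla f(x^j)\|^2\le\frac{C\lambda\,(\Phi_k-\inf f)}n.
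\]
\end{theorem}

\begin{proof}
Normalize to $L=1$. The hypothesis on $L$ is then \eqref{eq:small}. Let $\varepsilon\coloneqq\min_{k\le j\le k+n}G_j>0$ and $H\coloneqq\nu\theta\varepsilon^2/\eta$. For $k\le j<k+n$, Lemma~\ref{lem:reserve} gives
\begin{equation}\label{eq:floor}
E_{j+1}\ge\tfrac23\nu\varepsilon^2\ge\eta H,\qquad E_{j+1}\ge\min\{E_j/2,H\}.
\end{equation}
For the second inequality use item (ii) if $\eta\gamma_j\le\frac1{40}$, and item (i) otherwise.

By Lemma~\ref{lem:calm}, no index from $k_1\coloneqq k+\lceil K\log(1/\eta)\rceil$ to $k+n$ is calm. For $k_1\le j\le k+n-25$ we therefore have
\[
E_{j+25}\ge\min\{(1+p)E_j,\,2^{-26}H\}.
\]
Indeed, Lemma~\ref{lem:growth} applies unless one of $E_{j-1},\dots,E_{j+25}$ exceeds $H$, and in that case \eqref{eq:floor} applies.

Starting from $E_j\ge\eta H$, we find $E_j\ge2^{-26}H$ for all $j$ from $k_1+25\lceil\log(1/\eta)/\log(1+p)\rceil$ to $k+n$. For large $C$ there are at least $n/2$ such indices. Lemma~\ref{lem:reserve}(i) now gives
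\[
2^{-27}n\,\nu\theta\varepsilon^2/\eta\le\frac2{p\nu}(\Phi_k-\inf f).
\]
Undoing the normalization proves the assertion.
\end{proof}

Condition \eqref{eq:unlocked} is needed at a single index. It cannot be omitted: on a two-dimensional quadratic whose two initial gradient components have equal size, rule (I) gives $\gamma_k=2/(L+\ell)$ for all $k$. This is the slow orbit familiar from \cite{Dai,LS}.

\subsection{Convergence Rates}

We first express Theorem~\ref{thm:main} in terms of iteration counts.

\begin{corollary}\label{cor:rates}
Suppose that \textup{(A1)--(A3)} hold, that $L\ge C\lambda$, and that \eqref{eq:unlocked} holds for some $m\ge1/p$.
\begin{enumerate}
\item If $L\ge C\lambda^2\min\{\gamma_{\max},\Delta/\varepsilon^2\}$, then an iterate with $\|\nabla f(x^j)\|\le\varepsilon$ is found within $m+C(\lambda\Delta/\varepsilon^2+\log\kappa)$ iterations.
\item Let $L\ge C\lambda^2\gamma_{\max}$, and let $\|\nabla f\|^2\ge2\mu(f-\inf f)$ on $\XX$ for some $\mu>0$. From iteration $m$ on, $\Phi_k-\inf f$ is at least halved every $C(\lambda/\mu+\log\kappa)$ iterations.
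\end{enumerate}
\end{corollary}

\begin{proof}
(i) While $\|\nabla f(x^j)\|>\varepsilon$, the line search ensures $\nu\gamma_j\varepsilon^2\le\Delta$. Apply Theorem~\ref{thm:main} with $k=m$.

(ii) Apply the theorem from index $k+1$, with $n$ a large multiple of $\lambda/\mu+\log\kappa$. Some $j\in[k+1,k+n+1]$ has $f(x^j)-\inf f\le\frac12(\Phi_k-\inf f)$. Then $\Phi_j-\inf f\le(1-p/2)(\Phi_k-\inf f)$. Repeat this $\lceil2/p\rceil$ times.
\end{proof}

Under rule (I), condition \eqref{eq:unlocked} holds from generic feasible starts. This gives a bound whose hypotheses concern only the data.

\begin{theorem}\label{thm:generic}
Use rule \textup{(I)} with $p\le c_0\beta^2$. There is a set $Z\subset(0,\infty)$, depending only on $p$ and finite in each compact subinterval, with the following property. Fix $h$, $V$, $\gamma_{\max}$ and $x^0\in V$ such that
\[
u_0\coloneqq\|Q\nabla h(x^0)\|^2/\|P\nabla h(x^0)\|^2\in(0,\infty)\setminus Z.
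\]
For all sufficiently large $L$ for which \textup{(A1)} and \textup{(A2)} hold, and for every $\varepsilon>0$, Algorithm~\ref{alg} finds an iterate with $\|\nabla f(x^j)\|\le\varepsilon$ within
\[
C\Bigl(\frac{\ell\Delta}{\varepsilon^2}+\log\frac L\ell\Bigr)
\]
iterations.
\end{theorem}

The proof is in the Additional Material. Since $x^0\in V$, the gap $\Delta$ does not increase with $L$.

Finally we allow a nonsmooth term, such as an $\ell_1$ penalty or bound constraints. This proof is also deferred to the Additional Material.

\begin{corollary}\label{cor:prox}
Let $f=h+\frac L2(\ip a\cdot-b)^2$ with $\|a\|=1$, where $h$ is $\mu$-strongly convex with $\ell$-Lipschitz gradient. Let $g$ be proper and polyhedral convex. Suppose that, at the minimizer $x^\star$ of $\varphi$, the vector $-\nabla f(x^\star)$ lies in the relative interior of $\partial g(x^\star)$. Let $\Pi$ be the orthogonal projector onto $(\partial g(x^\star)-\partial g(x^\star))^\perp$, and put $L'\coloneqq L\|\Pi a\|^2$.

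Use rule \textup{(I)} with $p\le c_0\beta^2$, and assume $1/\ell\le\gamma_{\max}\le L'/(C\ell^2)$ and $\gamma_{\min}\le1/(2L')$. Then every infinite run, from any $x^0\in\dom g$, has one of the following properties:
\begin{enumerate}
\item $|L'\gamma_k-2|<C\ell/L'$ for all large $k$;
\item eventually, $\Phi_k-\varphi(x^\star)$ is at least halved every $C(\ell/\mu+\log(L'/\ell))$ iterations.
\end{enumerate}
\end{corollary}

\section{Sharpness and a Quadratic Example}\label{sec:example}

Assumption (A3) is necessary up to the value of $c_0$. For $U>1$, consider
\begin{equation}\label{eq:example}
f(x)=\ell\Bigl(\frac{x_1^2}2+\frac{x_2}{\sqrt U}\Bigr)+\frac L2x_2^2,\qquad g=0,\qquad x^0=(1,0).
\end{equation}
This is an instance of \eqref{eq:P} with $V=\R\times\{0\}$, $x^0\in V$ and $u_0=U$. For $L\ge\ell$ we have $\Delta\le\ell$.

\begin{theorem}\label{thm:lower}
Use rule \textup{(I)} with $\beta<\frac14$ and $16\beta^2\le p\le1$, and assume \textup{(A2)}. Let $U>1/(2\beta)$. For all sufficiently large $\kappa$, the iterates of Algorithm~\ref{alg} on \eqref{eq:example} satisfy
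\[
\|\nabla f(x^k)\|\ge\ell\Bigl(1-\frac{1+U}\kappa\Bigr)^k\qquad\text{for all }k\ge0.
\]
\end{theorem}

\begin{proof}
Normalize to $L=1$, so that the Hessian has eigenvalues $\eta=1/\kappa$ and $1$. Put $u_k\coloneqq z_k^2/y_k^2$. The exact line search stepsize at $x^k$ is $c(u_k)$, where
\[
c(u)\coloneqq\frac{1+u}{1+\eta u}
\]
is increasing in $u$. In iteration $k$ we have $\gamma^{\rm q}=c(u_k)$, and also $\hat\gamma_{k+1}=c(u_k)$. A direct computation shows that $\gamma_k=c(v)$ implies $u_{k+1}=u_k/v^2$. A trial stepsize $r\,c(u_k)$ changes the objective by
\begin{equation}\label{eq:change}
c(u_k)G_k^2\,(r^2/2-r),
\end{equation}
so it is accepted if $r\le1$.

We prove by induction that the run has period four:
\[
\begin{array}{c|cccc}
k\bmod4&0&1&2&3\\\hline
u_k&U&1/U&U&U^3\\
\gamma_k&c(U)&c(1/U)&c(1/U)&c(U)
\end{array}
\]
The listed stepsizes produce the listed values of $u_k$. For $k\equiv2,3$, the trial $c(u_{k-1})$ is at most $c(u_k)$ and is accepted. It remains to treat $k\equiv0,1$, assuming the table for all earlier steps.

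Put $D\coloneqq(1+U)(1+1/U)$ and $q\coloneqq1-\eta(1+U)$. Every earlier step $j$ satisfies
\[
f(x^j)-f(x^{j+1})\le\gamma_jG_j^2\le Dz_j^2,\qquad z_{j+1}=(1-\eta\gamma_j)z_j\ge qz_j.
\]
Since $S_0=0$ and $S_{j+1}=(1-p)\bigl(S_j+f(x^j)-f(x^{j+1})\bigr)$, we get
\[
S_k\le Dz_k^2\sum_{i\ge1}\Bigl(\frac{1-p}{q^2}\Bigr)^i=Dz_k^2\Bigl(\frac{1-p}p+o(1)\Bigr).
\]
Here $o(1)$ refers to $\eta\to0$ and is uniform in $k$. For $k\equiv0,1$ we also have $c(u_k)G_k^2=Dz_k^2(1+o(1))$. If $r\ge1/(2\beta)$, then
\[
\frac{r^2}2-r\ge\frac{1-4\beta}{8\beta^2}>\frac{1-16\beta^2}{16\beta^2}\ge\frac{1-p}p.
\]
For small $\eta$, the increase \eqref{eq:change} thus exceeds $S_k$, and every trial with $r\ge1/(2\beta)$ is rejected.

As $\eta\to0$, the initial ratio $r=\hat\gamma_k/c(u_k)$ tends to $\infty$ for $k=0$, to $U^2-U+1$ for the other $k\equiv0$, and to $U$ for $k\equiv1$. So it exceeds $1/(2\beta)$. Rule (I) halves only when $r>1/\beta$, and the result is rejected again. Hence it ends by interpolating, and $\gamma_k=c(u_k)$. This completes the induction.

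Finally $G_k\ge z_k\ge q^kz_0$, and $z_0=\ell$ in the original scaling.
\end{proof}

\begin{corollary}\label{cor:gap}
Use rule \textup{(I)} with fixed $\alpha$, $\beta<\frac14$ and $\gamma_{\max}$, and assume \textup{(A2)}. Let $p'\le c_0\beta^2$ and $p''\in[16\beta^2,1]$. Fix $\ell$ and $U>1/(2\beta)$ outside the set $Z$ associated with $p'$. As $L\to\infty$, the number of iterations needed to reach $\|\nabla f(x^k)\|\le\ell/2$ on \eqref{eq:example} is $O(\log\kappa)$ for $p=p'$, and at least $\kappa/(2+2U)$ for $p=p''$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:generic} with $\ell\Delta/\varepsilon^2\le4$, and Theorem~\ref{thm:lower} with Bernoulli's inequality.
\end{proof}

For $\beta=0.1$, the slow regime contains all $p\ge0.16$. So a moderate amount of nonmonotonicity does not help on this example. Nor does nonmonotonicity help without the spectral stepsize: if each iteration starts from the previously accepted stepsize, then $L\gamma_k\le1+U$ for all $k$, and the bound of Theorem~\ref{thm:lower} holds for every $p$.

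\section{Conclusions}\label{sec:conclusions}

On nonconvex problems with one stiff scale, spectral stepsizes with an averaged line search reduce the dependence on that scale from linear to logarithmic. With safeguarded interpolation this happens when $p$ is below a constant multiple of $\beta^2$, and it can fail above another such multiple.

Several questions remain. The constant $c_0$ obtained from the proof is small, so the result identifies a scaling law and does not recommend a value of $p$. We do not know whether the factor $\kappa^{1/3}$ under halving is necessary, and our lower bound concerns interpolation only. The analysis does not cover several distinct stiff eigenvalues or the max-type merit. For nonsmooth $g$, it does not bound the time needed to identify the active face.

\section*{Additional Material}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Let $m\coloneqq\lceil1/p\rceil$. Starting from $u_0^*=u_0$, consider the recursions
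\begin{equation}\label{eq:limit}
\gamma_k^*=2^{-i_k}(1+u_{j_k}^*),\qquad u_{k+1}^*=\frac{u_k^*}{(\gamma_k^*-1)^2}\qquad(0\le k\le m),
\end{equation}
where $i_0=j_0=0$, $j_k\in\{k-1,k\}$, and the $i_k$ are nonnegative integers. Call the pattern $(i_k,j_k)_{k\le m}$ \emph{admissible} for $u_0$ if $\gamma_k^*\ge\frac32$ whenever $i_k\ge1$. Let $Z$ be the set of $u_0>0$ for which some admissible pattern gives $\gamma_m^*=2$.

For an admissible pattern, $\min\{\frac12,u_{j_k}^*\}\le\gamma_k^*-1\le u_{j_k}^*$. If $u_0$ ranges over a compact subset of $(0,\infty)$, then by induction so do all $u_k^*$, and the $i_k$ are bounded. Only finitely many patterns occur. For each of them, $u_j^*=u_0\,r_j(u_0)^2$ with a nonzero rational function $r_j$. This expression has odd order at $u_0=0$, so it is not constant. The equation $\gamma_m^*=2$, which reads $u_{j_m}^*=2^{i_m+1}-1$, therefore has finitely many solutions. Thus $Z$ is finite in each compact subinterval.

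Now let $L\to\infty$ along any sequence. Normalize each run to $L=1$ and put $u_k\coloneqq z_k^2/y_k^2$. We show by induction that, along a subsequence, $(u_k,\gamma_k)$ converges to an admissible solution of \eqref{eq:limit} for $k\le m$.

Since $S_0=0$, acceptance and \eqref{eq:val} give $\gamma_0(\rho_0-\eta)\le1+\alpha<2$. So step $0$ is not spectral, because $\hat\gamma_0\to\infty$. It is not halved either, because that would give $\gamma_0>2/(\rho_0+\eta)$. Hence it is interpolated, and $\gamma_0\to1/\rho_0=1+u_0$.

For $k\ge1$, Lemma~\ref{lem:step}(ii) shows that $\hat\gamma_k\to1+u_{k-1}^*$ and that all interpolated trials tend to $1+u_k^*$. The accepted stepsize is one of these, halved a bounded number of times. It is at least $\frac32$ if it is halved. Along a subsequence the pattern is constant, which gives the first relation in \eqref{eq:limit}. In all cases the second relation follows from Lemma~\ref{lem:step}(i).

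For $u_0\notin Z$ we conclude that $\liminf_{L\to\infty}|L\gamma_m-2|>0$ in the original scaling. Thus \eqref{eq:unlocked} and $L\ge C\ell^2\gamma_{\max}$ hold for all large $L$, and Corollary~\ref{cor:rates}(i) applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:prox}]
The iterates stay in a compact sublevel set of $\varphi$. By \cite[Thm.~4.6]{DM}, every accumulation point is stationary when $\nabla f$ is locally Lipschitz continuous and $\varphi$ is bounded below. Hence $x^k\to x^\star$. By \eqref{eq:gq}, all trial stepsizes lie in a compact subinterval of $(0,\infty)$.

We use the standard identification argument for polyhedral functions. Let $W$ be the range of $\Pi$. For small $d$, the difference $g(x^\star+d)-g(x^\star)$ equals the support function of $\partial g(x^\star)$ at $d$. So for small $d\in W$,
\[
\partial g(x^\star+d)=\partial g(x^\star),\qquad g(x^\star+d)=g(x^\star)-\ip{\nabla f(x^\star)}d.
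\]
For $x$ near $x^\star$ and a trial stepsize $\gamma$, put $w\coloneqq x-x^\star-\gamma(\nabla f(x)-\nabla f(x^\star))$ and $x^+\coloneqq x^\star+\Pi w$. The relative interior assumption gives
\[
\frac{x-\gamma\nabla f(x)-x^+}\gamma=-\nabla f(x^\star)+\frac{(I-\Pi)w}\gamma\in\partial g(x^\star)=\partial g(x^+).
\]
Thus $x^+=\prox_{\gamma g}(x-\gamma\nabla f(x))$.

From some iteration on, all iterates and trial points therefore lie in $x^\star+W$, close to $x^\star$. There $\varphi$ agrees with
\[
F(x)\coloneqq f(x)+g(x^\star)-\ip{\nabla f(x^\star)}{x-x^\star},\qquad x\in x^\star+W,
\]
and the proximal steps are gradient steps for $F$ within $x^\star+W$. The spectral and interpolated stepsizes for $f$ and for $F$ coincide. The function $F$ is $\mu$-strongly convex and has the form \eqref{eq:P}, with constants $\ell$ and $L'$.

So a tail of the run is a run on $F$, with initial merit at least the initial value and initial trial stepsize at least $1/(L'+\ell)\ge2/(3L')$. These are the only properties of the initialization used in Theorem~\ref{thm:main} and Corollary~\ref{cor:rates}(ii). If alternative (i) fails, then \eqref{eq:unlocked} holds at arbitrarily late indices, and Corollary~\ref{cor:rates}(ii) gives alternative (ii).
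\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BB} J.~Barzilai and J.\,M.~Borwein, Two-point step size gradient methods, \emph{IMA J. Numer. Anal.} 8 (1988), 141--148.

\bibitem{BMR} E.\,G.~Birgin, J.\,M.~Mart\'inez, and M.~Raydan, Nonmonotone spectral projected gradient methods on convex sets, \emph{SIAM J. Optim.} 10 (2000), 1196--1211.

\bibitem{CDHS} Y.~Carmon, J.\,C.~Duchi, O.~Hinder, and A.~Sidford, Lower bounds for finding stationary points I, \emph{Math. Program.} 184 (2020), 71--120.

\bibitem{Dai} Y.-H.~Dai, A new analysis on the Barzilai--Borwein gradient method, \emph{J. Oper. Res. Soc. China} 1 (2013), 187--198.

\bibitem{DM} A.~De~Marchi, Proximal gradient methods beyond monotony, \emph{J. Nonsmooth Anal. Optim.} 4 (2023), 10290, arXiv:2211.04827.

\bibitem{Fletcher} R.~Fletcher, On the Barzilai--Borwein method, in \emph{Optimization and Control with Applications}, Springer, 2005, 235--256.

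\bibitem{GS} G.\,N.~Grapiglia and E.\,W.~Sachs, A generalized worst-case complexity analysis for non-monotone line searches, 2019, arXiv:1911.06072.

\bibitem{GLL} L.~Grippo, F.~Lampariello, and S.~Lucidi, A nonmonotone line search technique for Newton's method, \emph{SIAM J. Numer. Anal.} 23 (1986), 707--716.

\bibitem{KL} C.~Kanzow and L.~Lehmann, Convergence of nonmonotone proximal gradient methods under the Kurdyka--{\L}ojasiewicz property without a global Lipschitz assumption, 2024, arXiv:2411.12376.

\bibitem{KM} C.~Kanzow and P.~Mehlitz, Convergence properties of monotone and nonmonotone proximal gradient methods revisited, \emph{J. Optim. Theory Appl.} 195 (2022), 624--646.

\bibitem{Kelner} J.~Kelner, A.~Marsden, V.~Sharan, A.~Sidford, G.~Valiant, and H.~Yuan, Big-Step-Little-Step: Efficient gradient methods for objectives with multiple scales, 2021, arXiv:2111.03137.

\bibitem{LJH} D.~Li, X.~Jiang, and M.~Hong, Barzilai--Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$, 2026, arXiv:2607.21579.

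\bibitem{LS} D.~Li and R.~Sun, On a faster R-linear convergence rate of the Barzilai--Borwein method, 2021, arXiv:2101.00205.

\bibitem{OT} H.~Ou and A.~Themelis, Safeguarding adaptive methods: global convergence of Barzilai--Borwein and other stepsize choices, 2024, arXiv:2404.09617.

\bibitem{Oymak} S.~Oymak, Provable super-convergence with a large cyclical learning rate, \emph{IEEE Signal Process. Lett.} 28 (2021), 1645--1649.

\bibitem{Raydan} M.~Raydan, The Barzilai and Borwein gradient method for the large scale unconstrained minimization problem, \emph{SIAM J. Optim.} 7 (1997), 26--33.

\bibitem{YY} S.~Yang and Y.-X.~Yuan, The sharp worst-case asymptotic rate of the Barzilai--Borwein method in $\R^d$ and Hilbert spaces, 2026, arXiv:2608.07839.

\bibitem{ZH} H.~Zhang and W.\,W.~Hager, A nonmonotone line search technique and its application to unconstrained optimization, \emph{SIAM J. Optim.} 14 (2004), 1043--1056.

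\bibitem{ZMY} D.~Zhou, S.~Ma, and J.~Yang, AdaBB: Adaptive Barzilai--Borwein method for convex optimization, 2024, arXiv:2401.08024.

\end{thebibliography}
\end{document}
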